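\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{PROPOSITION}
\theoremstyle{definition}
\newtheorem{definition}[thm]{DEFINITION}
\newtheorem{example}[thm]{EXAMPLE}
\newtheorem{remark}[thm]{REMARK}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ko}{\mathring{K}}

\begin{document}
\title{Border Avoidance: Lipschitz Domains and a Coupling Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Goreac \cite{Goreac} states that, for controlled diffusions with bounded
Lipschitz coefficients, a compact $C^{2,1}$ domain is near-viable if and only if its interior is.
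Our purpose is twofold. First, we give a short proof of border avoidance, that is, of the passage
from the domain to its interior, valid for every compact Lipschitz domain. The idea is to let each
interior point borrow the control of a neighbor. Second, we show on the unit disc that the opposite
implication is false as stated. It holds exactly when a value function is lower semicontinuous, a
property used without proof in \cite{Goreac}. If violations of the closed constraint are measured
by distance, the equivalence holds without this condition.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Near-Viability; Controlled Diffusion; Lipschitz Domain; Coupling\\
\textbf{\textit{MSC:}} 93E20; 60J60; 49L20; 34H05

\section{Introduction}

A set is \textit{viable} for a control system if, from each of its points, some control keeps the
state inside it. It is \textit{invariant} if all controls do so, and \textit{near-viable} if the
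expected discounted time spent outside can be made arbitrarily small. For closed sets, the theory
goes back to Nagumo \cite{Nagumo}. It has been carried over to diffusions by tangency methods
(e.g.\ \cite{AD}) and by viscosity solutions (e.g.\ \cite{BPQR}, \cite{BJ}).

Open sets raise a further question: if the state can be kept in a closed domain $K$, can it also be
kept off the border $\partial K$? Cannarsa, Da Prato and Frankowska \cite{CDF} proved that
invariance of $K$ and of its interior $\Ko$ are equivalent for piecewise $C^{2,1}$ domains and
Lipschitz coefficients. Their test function is the logarithm of the distance to the border. The
same function gives viability of $\Ko$ in Bardi, Cesaroni and Rossi \cite[Proposition 5.1]{BCR},
under convexity and a strict inward condition. It is also used by Buckdahn, Frankowska and
Quincampoix \cite{BFQ}, who characterize viability of open $C^{2,1}$ domains by a boundary
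condition and, for convex dynamics, prove it equivalent to viability of the closure. Without
convexity, Goreac \cite[Theorem 4.6]{Goreac} states that a compact $C^{2,1}$ domain $K$ is
near-viable if and only if $\Ko$ is, for bounded Lipschitz coefficients. His proof combines the
boundary criterion of \cite{BCQ}, dynamic programming, smooth subsolutions obtained by Krylov's
shaking of coefficients \cite{Krylov00}, and a maximum principle. All these approaches apply the
infinitesimal generator to a function of the distance to $\partial K$.

The present note has two aims.

First, we prove that near-viability passes from $K$ to $\Ko$ by a direct comparison of two
trajectories. Given $x\in\Ko$, we choose a nearby point $y\in K$ such that $x-y$ points inward, and
we apply to $x$ a control that is good for $y$. Since the coefficients are Lipschitz, the gap
between the two trajectories changes at a rate proportional to its own size. It therefore still
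points inward at time $t$, except with probability $O(t^2)$, \textit{however close $x$ is to the
border}. A loss of order $t^2$ over a time $t$ vanishes upon iteration.

The proof needs one standard moment estimate and Bellman's principle at deterministic times. No
test function, generator, boundary criterion or partial differential equation appears, and no
feedback is constructed. As nothing is differentiated, $K$ may be any compact Lipschitz domain. In
contrast with \cite{BFQ}, we obtain neither a boundary criterion nor exact viability; these are not
part of Goreac's theorem.

Second, we examine the passage from $\Ko$ to $K$. In \cite{Goreac}, it is deduced from the lower
semicontinuity of the value function attached to $K$, which is asserted without proof. \textit{This
half of the theorem is false as stated}: Example \ref{Ex} satisfies all its assumptions, with $\Ko$
viable and $K$ not near-viable. Theorem \ref{Main} gives two correct forms of the equivalence. One
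adds the semicontinuity, which is necessary. The other adds no assumption, but measures excursions
from $K$ by their distance to $K$.

The ingredients are classical. Shifting points into an interior cone is a standard device for
state-constrained Hamilton--Jacobi equations (\cite{Soner}, \cite{CDL}), and the moment estimate is
the usual one for stochastic flows. A related deterministic fact, the short-time persistence of
Lipschitz borders for reachable sets, is proved by Lorenz \cite{Lorenz}. The distance cost comes
from \cite{BPQR} and, in truncated form, from \cite{GoreacPDMP}. The approximation of indicators in
Proposition \ref{Bellman} also appears in \cite{Goreac}. To our knowledge, what is new is the way
these are combined, the extension to Lipschitz domains, and the counterexample.

Section \ref{Prelim} fixes the setting and recalls the two tools. Section \ref{Results} states the
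theorem, the geometric lemma behind it and the counterexample. The proofs are collected in Section
\ref{Proofs}.

\section{Preliminaries}\label{Prelim}

\subsection{Notation, Definitions}

We write $B(a,r)$ for open balls of $\R^N$, $O^c$ for the complement of a set $O$, and $d_O$ for the
distance to $O$. Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space
satisfying the usual conditions. Let $U$ be a compact metric space and $\mathcal U$ the set of
progressively measurable $U$-valued processes. Throughout, the coefficients
$b:\R^N\times U\to\R^N$ and $\sigma:\R^N\times U\to\R^{N\times d}$ are continuous, bounded by $L$,
and $L$-Lipschitz in the space variable. For $x\in\R^N$ and $u\in\mathcal U$, the process $X^{x,u}$
is the strong solution of
\[
dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t,\qquad X_0=x.
\]
For a bounded Borel function $f$ and a nonempty Borel set $O$, we put
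\[
V_f(x):=\inf_{u\in\mathcal U}\E\int_0^\infty e^{-t}f(X_t^{x,u})\,dt,\qquad
v_O:=V_{\one_{O^c}},\qquad w_O:=V_{d_O\wedge1}.
\]

\begin{definition}
The set $O$ is \textit{near-viable} if $v_O=0$ on $O$. It is \textit{near-viable in distance} if
$w_O=0$ on $O$.
\end{definition}

The first notion is that of \cite[Definition 2.1]{Goreac}. Another discount rate $\lambda>0$ gives
the same notions, because the finite measures $e^{-\lambda t}dt\otimes\Prob$ are mutually absolutely
continuous.

\begin{definition}
A nonempty compact set $K\subset\R^N$ is a \textit{compact Lipschitz domain} if, for every
$a\in K$, there are a ball $B$ centered at $a$, a unit vector $\nu$ and a Lipschitz function
$h:\R^N\to\R$ such that
\begin{equation}\label{chart}
K\cap B=\{h\geq0\}\cap B,\qquad h(z+s\nu)=h(z)+s\quad\text{for all }z\in\R^N,\ s\in\R.
\end{equation}
\end{definition}

At interior points an affine $h$ will do. At points of $\partial K$, condition \eqref{chart} says
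that $K$ is locally the epigraph of a Lipschitz function $\psi$, with
$h(z)=z_N-\psi(z_1,\dots,z_{N-1})$ in suitable coordinates. By the implicit function theorem, this
covers compact $C^1$ domains. In particular, it covers the $C^{2,1}$ domains of \cite{Goreac}, whose
oriented distance is of class $C^{2,1}$, with unit gradient, near the border. Since
$a+s\nu\in\Ko$ for small $s>0$, the interior $\Ko$ is dense in $K$.

\subsection{Two Classical Tools}

Neither of the following statements involves the geometry of $K$.

\begin{proposition}\label{Moments}
There is a constant $C$ such that, for all $x,y\in\R^N$, $u\in\mathcal U$ and $t\in[0,1]$,
\[
\E\norm{X_t^{y,u}-y}^4\leq Ct^2,\qquad
\E\norm{(X_t^{x,u}-X_t^{y,u})-(x-y)}^4\leq Ct^2\norm{x-y}^4.
\]
\end{proposition}

\begin{proposition}[Bellman's principle]\label{Bellman}
Let $x\in\R^N$ and $t\geq0$.
\begin{itemize}
\item[i.] If $f$ is bounded and Lipschitz, then $V_f$ is continuous and
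\[
V_f(x)=\inf_{u\in\mathcal U}\E\left[\int_0^te^{-r}f(X_r^{x,u})\,dr+e^{-t}V_f(X_t^{x,u})\right].
\]
\item[ii.] If $O$ is nonempty, bounded and open, then $v_O$ is Borel and, for every
$u\in\mathcal U$,
\[
v_O(x)\leq\int_0^t\Prob(X_r^{x,u}\notin O)\,dr+e^{-t}\,\E\,v_O(X_t^{x,u}).
\]
\end{itemize}
\end{proposition}

Assertion i.\ is the only result from control theory that we quote. For a finite horizon $T$, it is
\cite[Theorems 3.1.5 and 3.1.6]{Krylov80}. The form above follows by letting $T\to\infty$, since
truncation at $T$ changes the value by at most $e^{-T}\sup|f|$. Assertion ii.\ and Proposition
\ref{Moments} are checked in Section \ref{ProofTools}.

\section{Border Avoidance for Controlled Diffusions}\label{Results}

\subsection{The Main Result}

\begin{thm}\label{Main}
Let $K$ be a compact Lipschitz domain, and let $b,\sigma$ be bounded, continuous and Lipschitz in
space, uniformly in the control.
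\begin{itemize}
\item[i.] If $K$ is near-viable, then $\Ko$ is near-viable.
\item[ii.] More precisely, $\Ko$ is near-viable if and only if $K$ is near-viable in distance.
\item[iii.] The set $K$ is near-viable if and only if $\Ko$ is near-viable and the restriction of
$v_K$ to $K$ is lower semicontinuous.
\end{itemize}
\end{thm}

The shape of $K$ enters the proof of border avoidance only through the next lemma. It gives each
interior point $x$ a companion $y$ that protects it: if the companion stays almost in $K$, and the
pair is not moved or distorted too much, then the first point stays in $\Ko$.

\begin{lem}\label{Cone}
Let $K$ be a compact Lipschitz domain. There is $\rho>0$ with the following property. For every
$x\in\Ko$, one can find $y\in K$, with $s:=\norm{x-y}>0$, such that for all $x',y'\in\R^N$,
\begin{equation}\label{three}
\norm{y'-y}<\rho,\quad \norm{(x'-y')-(x-y)}<\rho s,\quad d_K(y')<\rho s
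\qquad\Longrightarrow\qquad x'\in\Ko.
\end{equation}
\end{lem}

The distance $s$ tends to $0$ as $x$ approaches the border. This does no harm, because the second
condition in \eqref{three} and the second estimate in Proposition \ref{Moments} scale in the same
way with $s$.

\subsection{A Counterexample}

The converse of assertion i.\ fails, even for a deterministic system on a disc. From an interior
point, fast switching makes the outward drift as small as we wish. From the border, any outward
drift at all is too much.

\begin{example}\label{Ex}
Let $K$ be the closed unit disc of $\R^2$. Take $U=\{-1,1\}$, $\sigma=0$ and
\[
b(x,u)=\chi(x)\big(u\,(-x_2,x_1)+(ux_2)^+x\big),\qquad \chi(x)=1\wedge(3-\norm{x})^+.
\]
This drift is bounded and Lipschitz. In polar coordinates $(R,\theta)$, the radius never decreases.
While $0<R\leq2$, we have $\dot\theta=u$ and $\dot R=R^2(u\sin\theta)^+$. With
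$g_t:=1-\cos\theta_t$, this gives
\begin{equation}\label{polar}
\frac1{R_0}-\frac1{R_t}=\int_0^t(\dot g_r)^+\,dr.
\end{equation}

\textit{The open disc is viable.} The origin is at rest, so let $0<R_0<1$ and
$\theta_0\in[-\pi,\pi]$. First drive $\theta$ monotonically to $0$. This decreases $g$ and leaves
$R$ unchanged. Next, fix $\eta\in(0,1)$ with $\eta^2<1/R_0-1$ and, for $n=1,2,\dots$, drive $\theta$
from $0$ to $\eta/n$ and back. The durations $2\eta/n$ have infinite sum, so the control is defined
for all times. The integral in \eqref{polar} never exceeds
$\sum_n(1-\cos(\eta/n))\leq\sum_n\eta^2/(2n^2)<\eta^2$. Hence $R_t<1$ for all $t$.

\textit{The closed disc is not near-viable.} Start from $R_0=1$, $\theta_0=0$, with any control.
Suppose that $R_t=1$ for some $t>0$. By \eqref{polar}, $g$ is nonincreasing on $[0,t]$. As $g\geq0$
and $g_0=0$, it vanishes there. Thus $\theta$ is constant on $[0,t]$, which contradicts
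$|\dot\theta|=1$ a.e. So $R_t>1$ for every $t>0$. The argument is pathwise and applies to random
controls as well. Therefore $v_K(1,0)=1$, whereas $v_K=0$ on $\Ko$.
\end{example}

\begin{remark}
The obstruction is the lack of an optimal control. Suppose that the infimum defining $w_K(x)$ is
attained for every $x\in K$. Then $w_K(x)=0$ implies $v_K(x)=0$, and assertion ii.\ gives the
equivalence exactly as stated in \cite{Goreac}.
\end{remark}

\section{Proofs of the Results}\label{Proofs}

\subsection{Proofs for Section \ref{Prelim}}\label{ProofTools}

\begin{proof}[Proof of Proposition \ref{Moments}]
Let $Z$ be either of the two processes inside the norms. Put $\alpha=1$ for the first and
$\alpha=\norm{x-y}$ for the second. Then $Z$ is an It\^o process starting from $0$, whose
coefficients are bounded and have norm at most $L(\alpha+\norm{Z})$. For $t\leq1$, the inequalities
of H\"older and Burkholder--Davis--Gundy give
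\[
\E\norm{Z_t}^4\leq C'\,t\int_0^t\big(\alpha^4+\E\norm{Z_r}^4\big)\,dr
\leq C'\alpha^4t^2+C'\int_0^t\E\norm{Z_r}^4dr,
\]
where $C'$ depends only on $L$ and the dimensions. By Gronwall's lemma,
$\E\norm{Z_t}^4\leq C'e^{C'}\alpha^4t^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Bellman} ii]
The Lipschitz functions $f_n:=(1-nd_{O^c})^+$ decrease to $\one_{O^c}$. By dominated convergence,
and because the infima over $n$ and over $u$ commute, $V_{f_n}$ decreases to $v_O$. Apply assertion
i.\ to $f_n$, bound the infimum by the value at the given $u$, and let $n\to\infty$.
\end{proof}

\subsection{Proofs for Section \ref{Results}}

\begin{proof}[Proof of Lemma \ref{Cone}]
Cover $K$ by finitely many balls $B(a_i,r_i)$ such that \eqref{chart} holds on $B(a_i,4r_i)$, with
data $\nu_i,h_i$. Let $\ell\geq1$ be a common Lipschitz constant of the $h_i$, and put
$\rho:=\min\{1/(2\ell),\min_ir_i\}$. Given $x\in\Ko$, choose $i$ with $x\in B(a_i,r_i)$. Then choose
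$s\in(0,\rho)$ so small that $y:=x-s\nu_i\in K$.

Let $x',y'$ satisfy the three conditions in \eqref{three}, and let $z$ be a point of $K$ nearest to
$y'$. The triangle inequality gives
\[
\norm{z-x}<3\rho,\qquad\norm{x'-x}<2\rho,\qquad\norm{x'-(z+s\nu_i)}<2\rho s.
\]
By the first two bounds, $z$ and $x'$ lie in $B(a_i,4r_i)$, so that $h_i(z)\geq0$. By the third,
$h_i(x')>h_i(z)+s-2\ell\rho s\geq0$. Hence $x'\in\Ko$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Write $v:=v_{\Ko}$, and observe that $0\leq w_K\leq v_K\leq v\leq1$. In Steps 1 and 2, we assume
that $w_K=0$ on $K$ and prove that $m:=\sup_{\Ko}v$ is zero. This gives assertion i.\ and the ``if''
part of ii.

\smallskip\noindent\underline{Step 1}. (Borrowing a control.) Fix $x\in\Ko$, and take $y$ and $s$
from Lemma \ref{Cone}. Apply \eqref{three} to $x'=X_t^{x,u}$ and $y'=X_t^{y,u}$. By Markov's
inequality and Proposition \ref{Moments}, each of the first two conditions fails with probability at
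most $C\rho^{-4}t^2$. Hence, for all $u\in\mathcal U$ and $t\in[0,1]$,
\begin{equation}\label{key}
\Prob(X_t^{x,u}\notin\Ko)\leq ct^2+q^u(t),\qquad
q^u(t):=\Prob\big(d_K(X_t^{y,u})\geq\rho s\big),
\end{equation}
where $c:=2C\rho^{-4}$ \textit{does not depend on $x$}. Since $w_K(y)=0$, there are controls $u^n$
with $q^{u^n}\to0$ in $L^1(0,1)$. Passing to a subsequence, we may assume that the convergence also
holds almost everywhere.

\smallskip\noindent\underline{Step 2}. (Bellman's principle.) We have $v\leq m+\one_{(\Ko)^c}$ on
$\R^N$. Proposition \ref{Bellman} ii.\ and \eqref{key} therefore give, for $t\in(0,1)$,
\[
v(x)\leq\int_0^t\big(cr^2+q^{u^n}(r)\big)\,dr+e^{-t}m+ct^2+q^{u^n}(t).
\]
Letting $n\to\infty$, we get $v(x)\leq2ct^2+e^{-t}m$ for almost every $t\in(0,1)$, and then for
every $t\in(0,1)$ by continuity of the right-hand side. Taking the supremum over $x\in\Ko$ yields
\[
(1-e^{-t})\,m\leq2ct^2.
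\]
Divide by $t$ and let $t\to0$. It follows that $m=0$.

\smallskip\noindent\underline{Step 3}. (The converses.) If $\Ko$ is near-viable, then $w_K=v_K=0$ on
$\Ko$, which is dense in $K$. The function $w_K$ is continuous by Proposition \ref{Bellman} i., so it
vanishes on $K$. This completes ii. Likewise, $v_K$ vanishes on $K$ if its restriction to $K$ is
lower semicontinuous, which is the ``if'' part of iii. The ``only if'' part follows from i., the
zero function being continuous.
\end{proof}

\end{document}
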